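# Which Mirror Maps Are Stable? A Dichotomy and Sharp Exponents for Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Vansover-Hager, Schliserman, Schlisselberg and Koren (2026) showed that Mirror Descent (MD) can be exponentially sensitive to its initialization on smooth convex problems, both for a purpose-built regularizer and for negative entropy. They asked whether this extends to Tsallis and log-barrier regularization, to perturbations of the training sample, and to generalization. We answer these questions on the simplex and classify the Euclidean product case.

Let $\tau=\eta T$ be the step size times the number of steps. In Euclidean product geometry, *every* non-quadratic regularizer can amplify perturbations of the initialization or of the sample by $e^{\Omega(\tau)}$. On the simplex, the worst-case amplification for the Tsallis entropy of order $q\in[0,1)$ is $\exp(\Theta(\tau^{2/(4-q)}))$. For negative entropy the two perturbations behave differently: one sample is amplified by $\exp(\Theta(\tau^{2/3}))$, and by $\exp(\Theta((\tau\log d)^{1/3}))$ from the uniform distribution in dimension $\tau^4\le d\le e^\tau$. This instability cannot cause overfitting on the simplex, where we show that smooth losses converge uniformly at rate $\sqrt{\log(d)/n}$.

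## 1 Introduction

Mirror Descent (Nemirovski and Yudin, 1983) minimizes a convex function $F$ by the updates

$$w_{t+1}=\arg\min_{w\in\mathcal W}\{\eta\langle\nabla F(w_t),w\rangle+D_R(w,w_t)\},$$

where $D_R$ is the Bregman divergence of a regularizer $R$. Quadratic $R$ gives Gradient Descent. Negative entropy gives the multiplicative updates behind KL-regularized policy optimization, and Tsallis entropies and the log-barrier are its usual alternatives.

The effect of $R$ on convergence is well understood. Its effect on stability, meaning the response of the output to a change in the starting point or in one training example, is much less so. For quadratic $R$ and smooth convex losses the update is nonexpansive, which controls both responses (Hardt et al., 2016).

Vansover-Hager et al. (2026) showed that this fails beyond quadratics. They built a well-conditioned regularizer, depending on the horizon and the perturbation size, that amplifies an initial error by $e^{\Omega(\eta T)}$. They proved the same for negative entropy. These two examples leave open how stable a *given* mirror map is, and that is the question we study.

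### 1.1 Summary of contributions

All losses are convex, $1$-Lipschitz and $1$-smooth. The results hold for every step size $\eta\le1$, and $\tau=\eta T$.

- **Only quadratics are stable.** Apply any fixed regularizer to each of $d$ blocks. Either it is quadratic, or MD is exponentially unstable once $d$ is of order $\tau^3$ (Theorem 1).
- **Sharp exponents on the simplex.** We prove matching upper and lower bounds for the whole Tsallis family (Theorem 2). The exponential lower bound for entropy extends to no other member of the family, and it does not extend to sample perturbations. For entropy with a uniform start we also determine the dependence on the dimension (Theorem 3).
- **Generalization without stability.** On the simplex, every algorithm has generalization gap $O(\sqrt{\log(d)/n})$ on smooth losses (Theorem 4).

| Domain | Regularizer | Perturbation | Log of amplification | Reference |
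|---|---|---|---|---|
| Euclidean product | quadratic | either | $O(\log\tau)$ | Hardt et al. (2016) |
| Euclidean product | any other | either | $\Omega(\tau)$ | Theorem 1 |
| Simplex | entropy | initialization | $\Theta(\tau)$ | Vansover-Hager et al. (2026) |
| Simplex | entropy | sample | $\Theta(\tau^{2/3})$ | Theorem 2 |
| Simplex | entropy, uniform start | sample | $\Theta((\tau\log d)^{1/3})$ | Theorem 3 |
| Simplex | Tsallis, $0<q<1$ | either | $\Theta(\tau^{2/(4-q)})$ | Theorem 2 |
| Simplex | log-barrier | either | $\Theta(\sqrt\tau)$ | Theorem 2 |

### 1.2 Related work

**Stability of mirror descent.** Asi et al. (2021) showed that a single mirror step can be expansive. The closest work is Vansover-Hager et al. (2026), who also give an $e^{O(\tau)}$ upper bound for Legendre regularizers. We borrow their idea of a clock coordinate that drives a transverse perturbation. Their Euclidean construction rotates the Hessian of the regularizer. Our regularizer is prescribed, so we need a different amplification mechanism.

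**Lower bounds and stabilization.** Attia and Koren (2021) proved exponential instability for accelerated methods. Ohta and Sturm (2012) proved a rigidity result in the spirit of Theorem 1: heat flow on a normed space is Wasserstein-contractive only for inner-product norms. Attia and Koren (2022) and Vary et al. (2024) obtain uniformly stable non-Euclidean methods by adding regularization. We study MD without modification.

**Uniform convergence.** Feldman (2016) showed that uniform convergence needs $\Omega(d)$ samples for Lipschitz convex losses in $\ell_1$ geometry, and for smooth ones in $\ell_2$ geometry. Theorem 4 shows that smooth losses in $\ell_1$ geometry are different. Its proof combines Maurey's sampling argument (Pisier, 1981) with the classical leave-one-out comparison of successive Bernstein polynomials.

## 2 Preliminaries

**Mirror Descent.** The regularizer $R$ is $1$-strongly convex on a convex set $\mathcal W$ with respect to a norm $\|\cdot\|$. Let $\mathcal F$ be the class of convex, $1$-Lipschitz, $1$-smooth functions on $\mathcal W$. We assume $\eta\in(0,1]$ and $\tau=\eta T\ge1$. The *duration* of a set of steps is $\eta$ times its size. In the relative interior of $\mathcal W$, MD takes the form

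$$w_t=P(\theta_t),\qquad\theta_{t+1}=\theta_t-\eta\nabla F(w_t),$$

where $P=\nabla R^*$ is $1$-Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|$.

**Stability.** We use the worst case over $\mathcal F$ of two standard notions.

**Definition 1.** The *initialization stability* $\delta(w_0,\varepsilon)$ is the supremum of $\|w_T-w_T'\|$ over pairs of runs on a common $F\in\mathcal F$ with $\|w_0'-w_0\|\le\varepsilon$. The *uniform stability* $\gamma(w_0,n)$ is the same supremum over pairs of runs from $w_0$ on averages of $n$ losses in $\mathcal F$ that differ in one loss.

Since $\mathcal F$ contains all $1$-Lipschitz linear functions, $\gamma$ agrees with the notion of Bousquet and Elisseeff (2002).

**Form of the lower bounds.** The positive constants $c,C$ may change between occurrences. As in the Euclidean example of Vansover-Hager et al., our lower bounds saturate at a polylogarithmic level:

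$$\mathrm{LB}(\varepsilon,\Lambda):=\min\{\varepsilon e^{c\Lambda},\ \log^{-C}(1/\varepsilon)\}.$$

They are asserted for $\tau\ge C$ and $\varepsilon\le c$, with $\varepsilon=1/n$ for uniform stability. The exponent $\Lambda(\tau)$ is always continuous, increasing, and between $\tau^{1/3}$ and $\tau$. It suffices to prove the lower bound

$$\tau^{-C}\min\{1,\varepsilon e^{c\Lambda(\tau)}\}\tag{1}$$

for all large $\tau$ and all $\eta\le1$. Indeed, if $c\Lambda(\tau)\le\log(1/\varepsilon)$, the factor $\tau^{-C}$ is absorbed by halving $c$. Otherwise choose $\tau'<\tau$ with $c\Lambda(\tau')=\log(1/\varepsilon)$. Multiplying the losses by $\tau'/\tau$ is equivalent to shrinking the step size, so (1) applies at $\tau'$ and gives $\log^{-C}(1/\varepsilon)$.

## 3 A Dichotomy in Euclidean Geometry

Let $U\subset\mathbb R^k$ be a convex body of diameter at most $2$. Let $\psi$ be continuous on $U$ and $C^2$ in its interior, with $\nabla^2\psi\succeq I$. So that MD is well defined, assume that $\nabla\psi$ either extends continuously to the boundary or diverges there. On $\mathcal W=U^d$ put

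$$R(w)=\frac1d\sum_{i=1}^d\psi(w_i),\qquad\|w\|^2=\frac1d\sum_{i=1}^d|w_i|^2,$$

where $|\cdot|$ is the Euclidean norm. The diameter, the conditioning and the convergence guarantee of MD do not depend on $d$. Examples include KL regularization of a tabular policy, with one block per state, and arbitrarily small smooth perturbations of a quadratic.

**Theorem 1.** *Fix $\psi$ and $u_0\in\operatorname{int}U$, and let $w_0=(u_0,\dots,u_0)$. The following hold with constants depending only on $\psi$ and $u_0$.*

*(i) If $\psi$ is quadratic, then $\delta(w_0,\varepsilon)\le C\varepsilon$ and $\gamma(w_0,n)\le2\tau/n$ for all $d$.*

*(ii) Otherwise, each of the bounds*

$$\delta(w_0,\varepsilon)\ge\mathrm{LB}(\varepsilon,\tau),\qquad\gamma(w_0,n)\ge\mathrm{LB}(1/n,\tau)$$

*holds for some $d\le C\tau^3$.*

Thus no regularizer has an intermediate dimension-free growth rate. The exponent $\tau$ is optimal for interior runs, because one step multiplies the dual distance by at most $1+\eta$.

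*Proof sketch.* Take two pairs of identical blocks. A perturbation separates the members of pair $j$ by $x_j$ in the dual and by $y_j=a_jx_j$ in the primal. The *mobility* $a_j$ is an inverse Hessian of $\psi$, so it depends on where the pair is. A convex clock moves the pairs back and forth so that $(a_1,a_2)$ alternates between $(\alpha,\beta)$ and $(\beta,\alpha)$, with $\alpha>\beta$.

Now add a multiple of the convex *ratchet*

$$(y_1-\lambda y_2)_+^2+(y_2-\lambda y_1)_+^2,\qquad1<\lambda<\alpha/\beta.$$

It moves $(x_1,x_2)$ only in the directions $(-1,\lambda)$ and $(\lambda,-1)$, and both increase $x_1+x_2$. No nonzero $x\ge0$ is at rest for both mobility patterns. Hence $x_1+x_2$ grows by a constant factor in each period. The full proof is in Appendix A. ∎

## 4 Sharp Exponents on the Simplex

Equip the simplex $\Delta_d$ with the $\ell_1$ norm. For $q\in[0,1]$, let $R_q(w)=\sum_i\varphi(w_i)$ with $\varphi''(x)=x^{q-2}$. This is negative entropy for $q=1$, the Tsallis regularizer for $0<q<1$, and the log-barrier for $q=0$. Initial points lie in the open simplex.

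**Theorem 2.** *Consider MD with $R_q$, and let $\Lambda=\tau^{2/(4-q)}$. For every $d$ and $w_0$,*

$$\gamma(w_0,n)\le\frac{e^{C\Lambda}}n,\qquad\text{and, if }q<1,\qquad\delta(w_0,\varepsilon)\le\varepsilon e^{C_q\Lambda}.$$

*Conversely, each of the bounds $\gamma(w_0,n)\ge\mathrm{LB}(1/n,\Lambda)$ and $\delta(w_0,\varepsilon)\ge\mathrm{LB}(\varepsilon,\Lambda)$ holds for some $d\le\tau$ and some $w_0$. All constants except $C_q$ are absolute.*

The upper bounds do not depend on the dimension or on the distance of $w_0$ from the boundary. For entropy, an initialization error of $1/n$ can become large in time of order $\log n$. The influence of one sample needs time of order $(\log n)^{3/2}$. From the standard starting point it can take longer still.

**Theorem 3.** *Consider entropic MD from the uniform distribution $w_0$ on $\Delta_d$, and let $\Lambda=(\tau\min\{\tau,\log d\})^{1/3}$. Then $\gamma(w_0,n)\le e^{C\Lambda}/n$ for all $d\ge2$. For all even $d\ge\tau^4$, we have $\gamma(w_0,n)\ge\mathrm{LB}(1/n,\Lambda)$.*

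*Proof sketch.* In the Hessian metric of $R$, a linearized gradient step is nonexpansive. A perturbation grows only because the metric changes along the trajectory, and the descent inequality limits the trajectory's length to $2\sqrt\tau$.

The metric changes arbitrarily fast at coordinates of small mass, so we add a term $\rho\|\cdot\|_*^2$ to it. This costs $\rho\tau$ in the exponent and limits the other contribution to $\sqrt\tau\rho^{-q/(4-2q)}$. Balancing the two gives $\tau^{2/(4-q)}$.

For the lower bound, $K$ pairs of coordinates rise to mass $M$ one after another. A ratchet passes the perturbation from each pair to the next, with a constant gain. Each transfer takes time $M^{q-2}$ and uses up $M^2$ of objective value. The constraints $KM^{q-2}\lesssim\tau$ and $KM^2\lesssim1$ give the same exponent. Full proofs are in Appendices B and C. ∎

## 5 Generalization Without Stability

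By Theorem 3, uniform stability cannot certify a polynomial learning rate for entropic MD. The method learns at such a rate nonetheless.

**Theorem 4.** *Let $f_1,\dots,f_n$ be i.i.d. functions on $\Delta_d$, $d\ge2$, that are $1$-Lipschitz and $1$-smooth in $\ell_1$, normalized by $f_i(e_1)=0$. They need not be convex. Let $\widehat F$ be their average and $F$ their expectation. Then*

$$\mathbb E\sup_{w\in\Delta_d}|\widehat F(w)-F(w)|\le C\sqrt{\log(d)/n}.$$

*Proof.* Let $x=(x_1,\dots,x_{k+1})$ be a tuple of vertices. Write $\bar x$ for its mean and $\bar x^{-i}$ for the mean with $x_i$ omitted, and define

$$D_xf=\frac1{k+1}\sum_if(\bar x^{-i})-f(\bar x).$$

The displacements $\bar x^{-i}-\bar x=(\bar x-x_i)/k$ sum to zero and have norm at most $2/k$. Smoothness therefore gives $|D_xf|\le2/k^2$.

Fix $w$, and let $X_1,X_2,\dots$ be i.i.d. vertices with mean $w$ and running means $\bar X_k$. Then $\mathbb ED_{X_1,\dots,X_{k+1}}f=\mathbb Ef(\bar X_k)-\mathbb Ef(\bar X_{k+1})$. Also $\mathbb Ef(\bar X_k)\to f(w)$. Hence

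$$f(w)=\mathbb Ef(X_1)-\sum_{k\ge1}\mathbb ED_{X_1,\dots,X_{k+1}}f.$$

Applying this identity to $\widehat F-F$ gives

$$\sup_w|\widehat F-F|(w)\le\max_i|\widehat F-F|(e_i)+\sum_{k\ge1}\max_x|D_x(\widehat F-F)|.$$

The $k$th maximum in the sum is over $d^{k+1}$ centered averages of i.i.d. variables bounded by $2/k^2$. By Hoeffding's maximal inequality, its expectation is at most $Ck^{-3/2}\sqrt{\log(d)/n}$, which is summable in $k$. The first term is bounded in the same way, using $|f_j(e_i)|\le2$. ∎

We will use the standard guarantee

$$F(w_t)-F(w)\le D_R(w,w_0)/(\eta t)\qquad(F\in\mathcal F,\ w\in\mathcal W)\tag{2}$$

(Lu et al., 2018). Together with Theorem 4, it shows that full-batch entropic MD from the uniform distribution has expected excess risk at most $\log(d)/\tau+C\sqrt{\log(d)/n}$ on convex losses. For example, with $\tau=n$ and $d=2n^4$, the excess risk is $\widetilde O(n^{-1/2})$ while the uniform stability is at least $1/\mathrm{polylog}(n)$.

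## 6 Discussion and Limitations

Any variation in the Hessian of the regularizer can be turned into amplification by a convex objective. The growth rate depends on how often the objective can afford to move coordinates across that variation. In product geometry, a large clock pays for this once per unit time. On the simplex, each crossing uses up a definite amount of objective value.

**Open questions.**

- What are the exponents on a simplex of fixed dimension?
- Do the simplex upper bounds survive stochastic gradients? Our length bound uses monotone descent.

**Limitations.** The lower bounds are worst-case, use a growing dimension, and saturate at a polylogarithmic level. Theorem 1 concerns sums of copies of one regularizer, not arbitrary sequences of regularizers.

## A Proofs for Section 3

### A.1 Proof of Theorem 1(i)

MD is projected gradient descent in the norm induced by the constant Hessian. In that norm, every $F\in\mathcal F$ is $1$-Lipschitz and $1$-smooth. The update is therefore nonexpansive (Hardt et al., 2016), and replacing one loss changes it by at most $2\eta/n$. Both bounds follow. ∎

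### A.2 Proof of Theorem 1(ii)

Here $P=(\nabla\psi)^{-1}$ acts on one block and is defined on the open set $\Theta=\nabla\psi(\operatorname{int}U)$.

**Construction.** Since $\psi$ is not quadratic, there is a unit vector $v$ for which $a(\theta)=2v^\top\nabla P(\theta)v$ is not constant. Choose interior points $u^\pm$ and numbers $\alpha,\beta$ with

$$a(\nabla\psi(u^+))>\alpha>\beta>a(\nabla\psi(u^-)).$$

Choose $\lambda\in(1,2]$ with $\lambda\beta<\alpha$.

Fix smooth curves $\pi_1,\pi_2:\mathbb R\to\operatorname{int}U$ that equal $u_0$ on $(-\infty,0]$ and are $2$-periodic on $[1,\infty)$. We require $(\pi_1,\pi_2)=(u^+,u^-)$ on $[1,\frac32]$ and $(\pi_1,\pi_2)=(u^-,u^+)$ on $[2,\frac52]$.

Take $r\in(0,\frac14]$ so small that:

- the closed $r$-neighborhood $\mathcal N$ of the curves $\nabla\psi\circ\pi_j$ lies in $\Theta$;
- $a\ge\alpha$ within distance $r$ of $\nabla\psi(u^+)$, and $a\le\beta$ within distance $r$ of $\nabla\psi(u^-)$.

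On $\mathcal N$ we have $a_0I\preceq\nabla P\preceq I$ for some $a_0>0$.

We use four blocks $u_{j,\pm}$, $j=1,2$, and $D=\lceil C\tau^3\rceil$ clock blocks, so $d=D+4$. Put

$$m_j=\tfrac12(u_{j,+}+u_{j,-}),\qquad y_j=\langle v,u_{j,+}-u_{j,-}\rangle.$$

Let $z$ be the average of $\langle v,u-u_0\rangle$ over the clock blocks $u$. With $\omega=r/(2\tau)$ and a large constant $h$, define $F=E/d$, where

$$E=\frac{D\omega}2(z-1)^2+\frac12\sum_{j=1}^2\Big|m_j-\pi_j\Big(\frac z{h\omega}\Big)\Big|^2+\frac{(y_1-\lambda y_2)_+^2+(y_2-\lambda y_1)_+^2}{200}.$$

MD moves the dual vector of each block by $-\eta$ times the partial gradient of $E$ in that block.

**Regularity.** The Hessian of the middle term is at least $-O(\tau^2)(dz)^2$. For $C$ large this is dominated by $D\omega(dz)^2$, so $E$ is convex.

In the unnormalized Euclidean norm, $|dz|\le|dw|/\sqrt D$. The three terms thus have smoothness $o(1)$, $\frac12+o(1)$ and at most $0.18$ as $\tau\to\infty$. The gradient is $O(\omega)$ in each clock block and $O(1)$ in the other four. Hence $F$ is $1$-smooth and $\frac12$-Lipschitz in $\|\cdot\|$ for large $\tau$.

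**The perturbed run.** By symmetry, the unperturbed run has $y_1=y_2=0$ throughout. Let $s\in[0,\varepsilon]$.

- To perturb the initialization, shift the duals of $u_{1,\pm}$ by $\pm sv$. This moves $w_0$ by at most $s$.
- To perturb the sample, replace one of $n$ copies of $F$ by $F-nsy_1/d\in\mathcal F$.

Extend $P$ from $\mathcal N$ to a continuous map $\mathbb R^k\to U$. The dual recursion is then defined for every $s$ and depends continuously on $s$. It coincides with MD as long as it stays in $\mathcal N$.

The duals of $u_{j,\pm}$ have the form $\bar\theta_j\pm x_jv$, where

$$x_1=I-\Gamma_1+\lambda\Gamma_2,\qquad x_2=\lambda\Gamma_1-\Gamma_2,\qquad\Gamma_j(t)=\frac\eta{100}\sum_{t'<t}(y_j-\lambda y_{3-j})_+(t').$$

Here $I(t)=s$ in the first case and $I(t)=s\eta t$ in the second. The three sequences $I,\Gamma_1,\Gamma_2$ are nondecreasing, and

$$S:=x_1+x_2=I+(\lambda-1)(\Gamma_1+\Gamma_2).$$

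Consequently $|x_j|\le\frac\lambda{\lambda-1}S$. Moreover, over any interval, $x_j$ changes by at most $\frac\lambda{\lambda-1}$ times the increase of $S$. Assume for now that

$$S(T)\le S_*:=\frac{\lambda-1}\lambda\cdot\frac{a_0r}8.$$

**Tracking.** All clock blocks are equal. While $0\le z\le\frac14$, their dual moves along $v$ by an amount in $[\eta\omega/2,2\eta\omega]$ per step, since the middle term of $E$ contributes only $O(\tau/D)$ to their gradient. The total motion is at most $r$. By induction, the dual stays in $\mathcal N$ and $0\le z\le r$. The phase $z/(h\omega)$ therefore increases by between $\eta a_0/(2h)$ and $2\eta/h$ per step.

Let $e_j=\bar\theta_j-\nabla\psi(\pi_j)$, with $\pi_j$ evaluated at the current phase. Initially $e_j=0$. If $|e_j|\le r/4$, then $|m_j-P(\bar\theta_j)|\le|x_j|$ and $P(\bar\theta_j)-\pi_j=\bar Ae_j$ for some $a_0I\preceq\bar A\preceq I$. Since $\bar\theta_j$ moves by $-\frac\eta2(m_j-\pi_j)$,

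$$|e_j(t+1)|\le(1-\eta a_0/2)|e_j(t)|+\eta a_0r/16+O(\eta/h).$$

For $h$ large, this preserves $|e_j|\le r/4$. So the recursion stays in $\mathcal N$ and is an MD run.

By the mean value theorem, $y_j=a_jx_j$ with $2a_0\le a_j\le2$. We have $a_j\ge\alpha$ when $\pi_j=u^+$, and $a_j\le\beta$ when $\pi_j=u^-$. Also $x_1,x_2\ge0$ by induction, because $x_j$ loses at most $\eta y_j/100\le x_j$ in one step.

**Growth.** Consider one period of the curves. Let $x_1,x_2,S$ be the values at its start, and let $\Delta S$ be the increase of $S$ during it. For $h\ge8$, each of the two plateaus has duration at least $1$. On the first plateau,

$$y_1-\lambda y_2\ge\alpha x_1-\lambda\beta x_2-C\Delta S.$$

On the second, the same holds with the indices exchanged. Adding the resulting increases of $\Gamma_1$ and $\Gamma_2$ gives

$$\frac{100\,\Delta S}{\lambda-1}\ge(\alpha-\lambda\beta)S-2C\Delta S.$$

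Hence $\Delta S\ge cS$. There are at least $c\tau$ periods, and $S\ge s$ at the start of the first. Therefore $S(T)\ge se^{c\tau}$.

**Choice of $s$.** If $S(T)\le S_*$ for $s=\varepsilon$, take $s=\varepsilon$. Otherwise, since $S(T)=0$ at $s=0$, continuity gives $s<\varepsilon$ with $S(T)=S_*$. In both cases the analysis applies, and the two outputs are at distance at least

$$\frac{y_1+y_2}{2\sqrt d}\ge\frac{a_0}{\sqrt d}\min\{S_*,\varepsilon e^{c\tau}\}.$$

This proves (1). ∎

## B Proofs for Section 4: Upper Bounds

### B.1 Auxiliary lemmas

Put $p=2-q\in[1,2]$. Gradients on the simplex are defined modulo constants, with dual norm $\|\xi\|_*=\min_{c\in\mathbb R}\|\xi-c\mathbf 1\|_\infty$.

The point $w=P(\theta)$ satisfies $\varphi'(w_i)=\theta_i-\text{const}$. Let $a_i=w_i^p$. The Jacobian $A$ of $P$ is given by $(A\xi)_i=a_i(\xi_i-\bar\xi)$, where $\bar\xi$ is the $a$-weighted mean of $\xi$. Since $\sum_ia_i\le1$,

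$$\|A\xi\|_1^2\le\xi^\top A\xi=\min_{c\in\mathbb R}\sum_ia_i(\xi_i-c)^2\le\|\xi\|_*^2.\tag{3}$$

In a step with gradient $g$, some coordinate weakly increases and some weakly decreases. Hence

$$|\log w_i^+-\log w_i|\le|\varphi'(w_i^+)-\varphi'(w_i)|\le2\eta\|g\|_*.\tag{4}$$

Join $w_t$ to $w_{t+1}$ by the arc $P(\theta_t-r\nabla F(w_t))$, $0\le r\le\eta$. Let $\ell_t$ be its length in the metric $\sum_i dw_i^2/w_i^p$.

**Lemma 5 (length).** *If a $1$-smooth $F$ decreases by $\Delta$ during an interval of steps of duration $\sigma$, then $\sum_t\ell_t\le\sqrt{2\sigma\Delta}$ over that interval.*

*Proof.* Let $g=\nabla F(w_t)$. Along the arc, $\dot w=-Ag$, and the squared speed is $g^\top Ag=-\langle g,\dot w\rangle$. Put $E=\langle g,w_t-w_{t+1}\rangle$. By (3) and Cauchy–Schwarz, $\|w_{t+1}-w_t\|_1^2\le\ell_t^2\le\eta E$. Smoothness then gives

$$F(w_t)-F(w_{t+1})\ge E/2\ge\ell_t^2/(2\eta).$$

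Sum over the interval and apply Cauchy–Schwarz again. ∎

**Lemma 6 (propagation).** *Let $F\in\mathcal F$ be $C^2$. Along an MD run, let $A_t=\nabla P(\theta_t)$ and $H_t=\nabla^2F(w_t)$. Suppose $\xi_{t+1}=\xi_t-\eta H_tA_t\xi_t$ for $t\ge t_0$. For every nonincreasing sequence $\rho_t\in(0,\frac12]$,*

$$\|A_T\xi_T\|_1\le2\|\xi_{t_0}\|_*\exp\Big(\sum_{t<T}\big(\eta\rho_t+2\ell_t\rho_t^{-q/(2p)}\big)\Big).$$

*Proof.* We follow $V=\xi^\top A\xi+\rho\|\xi\|_*^2$ through one step, updating $\xi$, then $A$, then $\rho$.

*Updating $\xi$.* Let $y=A\xi$ and $\zeta=Hy$. Convexity, smoothness and Cauchy–Schwarz for the form $H$ give $\|\zeta\|_*^2\le y^\top Hy$. By (3) and $\eta\le1$,

$$(\xi-\eta\zeta)^\top A(\xi-\eta\zeta)\le\xi^\top A\xi-\eta\|\zeta\|_*^2.$$

By Young's inequality and $\rho\le\frac12$,

$$\rho\|\xi-\eta\zeta\|_*^2\le(1+2\eta\rho)\rho\|\xi\|_*^2+\eta\|\zeta\|_*^2.$$

So $V$ grows by a factor of at most $1+2\eta\rho$.

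*Updating $A$.* Hold $\xi$ fixed and move $w$ along the arc, whose speed we denote by $\nu$. Put $e^2=\xi^\top A\xi$ and $b=2(p-1)/p\in[0,1]$. Differentiating the minimum in (3) and applying Cauchy–Schwarz,

$$\begin{aligned}|\dot V|&=\Big|\sum_ipw_i^{p-1}\dot w_i(\xi_i-\bar\xi)^2\Big|\le2\nu\Big(\sum_ia_i^{1+b}(\xi_i-\bar\xi)^4\Big)^{1/2}\\&\le2\nu\,e^{1+b}(2\|\xi\|_*)^{1-b}\le4\nu\rho^{-(1-b)/2}V.\end{aligned}$$

Since $1-b=q/p$, the potential grows by a factor of at most $\exp(4\ell_t\rho^{-q/(2p)})$.

Decreasing $\rho$ does not increase $V$. Finally, (3) gives $\|A_T\xi_T\|_1^2\le V_T$ and $V_{t_0}\le2\|\xi_{t_0}\|_*^2$. ∎

### B.2 Upper bounds in Theorems 2 and 3

By (4), all runs starting on a given segment stay in a compact subset of the open simplex. We can mollify the losses there, preserving convexity and both regularity constants, and then pass to the limit. So we may assume that the losses are $C^2$.

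**The exponent.** We first show that the factor in Lemma 6 is at most $e^{C\Lambda}$.

For Theorem 2, $F$ decreases by at most $2$, so $\sum_t\ell_t\le2\sqrt\tau$. The choice $\rho_t=\frac12\tau^{-p/(p+2)}$ makes the exponent $O(\tau^{2/(p+2)})$.

For Theorem 3, let $B=\max\{1,\log d\}$. By the previous case we may assume $B\le\tau$. Divide the steps into epoch $0$, where $\eta t<B$, and epochs $k\ge1$, where $2^{k-1}B\le\eta t<2^kB$.

Epoch $k$ has duration at most $2^{k+1}B$, and $F$ decreases by at most $2^{1-k}$ during it. For $k\ge1$ the latter follows from (2) with $w=w_T$. By Lemma 5, each epoch has length at most $\sqrt{8B}$. With $\rho_t=\frac12(4^kB)^{-1/3}$, epoch $k$ contributes $O(2^{k/3}B^{2/3})$ to the exponent. These contributions sum to $O((\tau B)^{1/3})$.

By linearity, the solution of $\xi_{t+1}=\xi_t-\eta H_tA_t\xi_t-\eta b_t$ with $\xi_0=0$ therefore satisfies

$$\|A_T\xi_T\|_1\le\tau e^{C\Lambda}\max_t\|b_t\|_*.\tag{5}$$

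**Uniform stability.** Interpolate linearly between the two empirical risks. The derivative of $\theta_t$ in the interpolation parameter solves this recursion with $\|b_t\|_*\le2/n$. Integrate (5) and absorb the factor $2\tau$ into the exponential.

**Initialization stability.** Let $p>1$. By (4), $w_{0,i}^{1-p}\le w_{t,i}^{1-p}+2(p-1)\tau$. Multiplying by $w_{t,i}^{p-1}\le1$ gives

$$(w_{t,i}/w_{0,i})^p\le Q:=(1+2(p-1)\tau)^{p/(p-1)}.$$

Perturb $w_0$ in a tangent direction $y$. The initial dual derivative is $\zeta_i=y_i/w_{0,i}^p$. It may be very large, but for all $t$,

$$\|A_t\zeta\|_1\le2\sum_iw_{t,i}^p|\zeta_i|\le2Q\|y\|_1.$$

Write the dual derivative at step $t$ as $\zeta+\xi_t$. Then $\xi_t$ solves the forced recursion with $b_t=H_tA_t\zeta$. By (5), the derivative of $w_T$ has norm at most $2Q(1+\tau e^{C\Lambda})\|y\|_1\le e^{C_q\Lambda}\|y\|_1$. Integrate along the segment from $w_0$ to $w_0'$. ∎

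## C Proofs for Section 4: Lower Bounds

We first show that a "staircase" of rising coordinates forces instability, and then construct staircases. Throughout, $\tau$ is large, $c_0=10^{-12}$, and $\pm a$ denotes an error of absolute value at most $a$. Let $G(z)=\varphi'(z/2)$. Integrating $\varphi''$ gives

$$\log(y/z)\le G(y)-G(z)\le2y^{2-p}/z\qquad(0<z\le y\le1).\tag{6}$$

### C.1 From staircases to instability

Fix $J\le\tau$ *sites* with positive masses $\bar z\in\Delta_J$. Let $\Phi$ be convex and $\frac12$-smooth on $\Delta_J$, with $\|\nabla\Phi\|_\infty\le\frac15$. A sequence $z(0),\dots,z(T)$ in the open simplex is *admissible* if each $\log z_i$ changes by at most $\eta/2$ per step and, for some scalars $\lambda_t$,

$$G(z_i(t))=G(\bar z_i)+\lambda_t-\eta\sum_{t'<t}\partial_i\Phi(z(t'))\pm\tfrac1{10}.\tag{7}$$

**Definition 2.** The pair $(\Phi,\bar z)$ is a *$K$-step staircase at level $M\in[1/\tau,1]$* if there are distinct sites, labelled $0,\dots,K$ and $o$, such that every admissible sequence satisfies the following.

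- (a) Each site $j\in\{0,\dots,K\}$ reaches mass at least $M$, first at step $t_j$. For $j<K$ and $t\le t_j$, we have $z_{j+1}(t)\le M/256$.
- (b) $z_o(T)\ge M/4$.
- (c) $\Phi(z(0))-\Phi(z(T))\le c_0KM^2$.

Split each site into two coordinates $w_{i,\pm}$, and write $z_i=w_{i,+}+w_{i,-}$ and $y_i=w_{i,+}-w_{i,-}$.

**Lemma 7.** *Given a $K$-step staircase with $K\ge2$, let $w_0\in\Delta_{2J}$ have $y=0$ and $G(z_i)=G(\bar z_i)\pm\frac1{20}$. Then $\delta(w_0,\varepsilon)\ge\tau^{-8}\min\{1,\varepsilon e^{K/4}\}$. The same bound holds for $\gamma(w_0,n)$ with $\varepsilon=1/n$.*

*Proof.* **Construction.** Let $F(w)=\Phi(z)+\Psi(y)$, where

$$\Psi(y)=\frac1{2000}\sum_{j=1}^{K-1}(y_j-4y_{j+1})_+^2+\frac1{2\tau^2}\sum_{j=1}^K(y_j-y_o)_+^2.$$

The first sum is the ratchet. The second copies a small part of the perturbation to site $o$. The map $\nabla\Psi$ vanishes at $0$ and is $\frac1{30}$-Lipschitz from $\ell_1$ to $\ell_\infty$. So $F\in\mathcal F$, and the unperturbed run has $y=0$ throughout.

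Let $0\le s\le s_*:=\min\{\varepsilon/2,c_0M^2/\tau\}$. Either shift the initial duals of $w_{1,\pm}$ by $\pm s$, which moves $w_0$ by at most $s$, or replace one of $n$ copies of $F$ by $F-nsy_1\in\mathcal F$. In both cases the perturbed run has gradients bounded by $\frac14$ in $\ell_\infty$.

Put $x_i=\frac12(\varphi'(w_{i,+})-\varphi'(w_{i,-}))$. Then $y_i=a_ix_i$, where now $a_i=2\hat w_i^p\le2$ for some $\hat w_i$ between $w_{i,+}$ and $w_{i,-}$. For $1\le j\le K$,

$$x_j=I_j-\Gamma_j-D_j,\qquad x_o=\sum_jD_j,$$

where $\Gamma_K=0$ and otherwise

$$\Gamma_j(t)=\frac\eta{1000}\sum_{t'<t}(y_j-4y_{j+1})_+(t'),\qquad D_j(t)=\frac\eta{\tau^2}\sum_{t'<t}(y_j-y_o)_+(t').$$

The inflows are $I_{j+1}=4\Gamma_j$, with $I_1=s$ in the first case and $I_1=s\eta t$ in the second. All other sites have $x_i=0$.

By induction, all $x_j\ge0$, because a step removes at most $x_j$. The sequences $I_j,\Gamma_j,D_j$ are nondecreasing and $x_j\le I_j$. Hence $D_j\le2I_j/\tau\le I_j/4$.

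**Choice of $s$.** The quantity $X=\sum_j\Gamma_j(T)+x_o(T)$ is continuous in $s$ and vanishes at $s=0$. Take $s=s_*$ if this gives $X\le10^{-3}$. Otherwise take $s<s_*$ with $X=10^{-3}$.

Then $|x_i|\le1/200$ at all times. So both coordinates of site $i$ are within a factor $1.02$ of $z_i/2$, and $G(z_i)$ is within $1/200$ of the mean of $\varphi'(w_{i,\pm})$. That mean moves by $-\eta\partial_i\Phi$ plus a term common to all sites. Together with (4), this shows that $z(t)$ is admissible.

**Transfer windows.** By (a), $t_0<\dots<t_K$. Also $\eta t_1\ge1$, since $z_1(0)\le M/256$. Thus $I_1(t_1)\ge s$.

For $1\le j<K$, let $t_j'$ be the first step after $t_j$ at which $z_j<M/2$ or $z_{j+1}>M/128$. Then $t_j'\le t_{j+1}$, so the windows $[t_j,t_j')$ are disjoint. Let $\sigma_j$ be their durations.

During each window, some coordinate crosses a subinterval of $(0,M]$ of length $10^{-3}M$. The trajectory therefore has length at least $10^{-3}M^{1-p/2}$ there. By (c), the total decrease of the objective is at most $c_0KM^2+s\le2c_0KM^2$. Lemma 5 gives

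$$\sum_j1/\sigma_j\le4\cdot10^6c_0KM^p.\tag{8}$$

**Growth.** In window $j$ we have $a_j\ge\alpha:=2(M/8)^p$ and $a_{j+1}\le\alpha/16$. Since $x_j\ge\frac34I_j-\Gamma_j$ and $x_{j+1}\le4\Gamma_j$,

$$\Gamma_j(t+1)-\Gamma_j(t)\ge\frac{\eta\alpha}{1000}\Big(\frac34I_j(t_j)-2\Gamma_j(t)\Big).$$

Solving this recursion and using $1-e^{-u}\ge e^{-1/u}$,

$$I_{j+1}(t_{j+1})\ge\tfrac32I_j(t_j)\big(1-e^{-\alpha\sigma_j/500}\big)\ge\tfrac32I_j(t_j)\,e^{-500/(\alpha\sigma_j)}.$$

By (8) and $\alpha\ge M^p/32$, we have $\sum_j500/(\alpha\sigma_j)\le K/10$. Hence $X\ge I_K(T)/4\ge se^{K/4}/6$. By the choice of $s$,

$$X\ge\min\{10^{-3},\,s_*e^{K/4}/6\}.$$

**The final iterate.** Let $Y=\eta\sum_{t<T}\sum_{j=1}^Ky_j(t)$. Since $y_o(t)\le2x_o(T)$ and $K\le\tau$, we have $x_o(T)\ge Y/\tau^2-2x_o(T)$. Also $\sum_j\Gamma_j(T)\le Y/1000$. Thus $X\le\tau^2x_o(T)$.

By (b), the two outputs are at distance at least $y_o(T)\ge2(M/16)^2X/\tau^2$. The claim follows from $M\ge1/\tau$. ∎

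### C.2 Lower bound in Theorem 2

We need $K\approx M^{-2}$ sites to reach mass $M$, far more than the simplex can hold at once. Early sites must therefore return their mass. A traveling wave achieves this.

**Lemma 8.** *There is an absolute constant $C_1$ with the following property. If $J$ is an integer and $M=(C_1J/\tau)^{1/p}$ satisfies $C_1/M\le J\le1/M^2$, then there is a $K$-step staircase at level $M$ on $J$ sites, with $K\ge J/4$. For $p=1$, it has $\min_i\bar z_i\ge e^{-\tau JM^2}/J$.*

*Proof.* The hypotheses imply $1/\tau\le M\le1/C_1$ and $J\le\tau$. Put

$$\kappa=c_0M^2/8,\qquad h=\tau/J,\qquad b=\kappa h,\qquad N=\lfloor1/(28M)\rfloor.$$

For $C_1$ large, we have $bN\ge2000M^{1-p}$, $\kappa J\ge M$ and $h\ge2$. Define

$$\Phi(z)=-\kappa\sum_{i=1}^Jiz_i+\frac1{128}\sum_{i=1}^J(z_i-M)_+^2,\qquad G(\bar z_i)=\min\{G(M),H-bi^2/2\}.$$

Here $H$ is chosen so that $\sum_i\bar z_i=1$, which is possible because $JM>1$. The regularity of $\Phi$ is immediate. So is the bound on $\bar z$, since $\bar z_1\ge1/J$ and $bJ^2\le\tau JM^2$.

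Consider an admissible sequence and put $u=\eta t/h\in[0,J]$. Completing the square in (7) gives, for some scalars $H_t$,

$$G(z_i(t))=H_t-\frac b2(i-u)^2-W_i(t)\pm\tfrac1{10},\tag{9}$$

where

$$W_i(t)=\big(H-bi^2/2-G(M)\big)_++\frac\eta{64}\sum_{t'<t}(z_i(t')-M)_+.$$

At $t=0$, (7) forces $|\lambda_0|\le\frac1{10}$, so $z_i(0)\le2M$ for all $i$. For $i>J/2$ we have $\bar z_i\le1/i<M$. Hence $W_i=0$ and $z_i\le2M$ up to and including the first step $t_i$ at which $z_i\ge M$.

**Every site $i>J/2$ reaches mass $M$ while $u\le i-N$.** Suppose not, and let $\mathcal I$ be the set of steps with $u\in[i-2N,i-N]$. Its duration is at least $Nh/2$. For $t\in\mathcal I$, applying (9) to $i$ and to any $k$ gives

$$G(z_k)+W_k\le G(M)+3bN^2-\frac b2(k-u)^2.\tag{10}$$

If $|k-i|>6N$, then (10) yields $G(M)-G(z_k)\ge b(k-i)^2/8$. By (6), $z_k\le16M^{2-p}/(b(k-i)^2)$. These sites therefore have total mass at most $M$.

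There are at most $13N$ other sites. For such a site, (10) gives $W_k\le3bN^2$ whenever $z_k>M$. Using the last such step in $\mathcal I$,

$$\eta\sum_{t\in\mathcal I}(z_k(t)-M)_+\le192bN^2+1\le200bN^2.$$

Averaging the total mass over $\mathcal I$ now gives $1\le M+13NM+5200\kappa N^2<1$, a contradiction.

**The staircase.** Use the sites $J/2<i<J$ in increasing order, so that $K\ge J/4$, and take $o=J$.

For (a), let $t\le t_i$. Then $u\le i-N$, so (9) gives $G(z_{i+1})\le G(2M)-bN+1$. By (6), $G(2M)-G(M/256)\le1024M^{1-p}$. Hence $z_{i+1}\le M/256$.

For (b), let $t$ be the last step with $z_J\ge M$, and suppose $t<T$. From step $t+1$ on, $\partial_J\Phi$ is the smallest partial derivative. By (7), each $G(z_J)-G(z_k)$ then decreases by at most $2/5$ between $t+1$ and $T$. Some $z_k$ does not decrease between these two steps. Thus $z_J(T)\ge e^{-2/5}z_J(t+1)\ge M/4$.

For (c), we have $\Phi(z(0))\le M$ and $\Phi\ge-\kappa J$. The decrease is at most $2\kappa J\le c_0KM^2$. ∎

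To prove Theorem 2, take $J=\lfloor\tau^{2/(p+2)}/C_1\rfloor$. Then $M$ is between $\frac12\tau^{-1/(p+2)}$ and $\tau^{-1/(p+2)}$, so Lemma 8 applies. Lemma 7 gives (1) in dimension $2J\le\tau$. ∎

### C.3 Lower bound in Theorem 3

Let $B=\min\{\tau,\log d\}$. It suffices to find a staircase with $K\ge c(\tau B)^{1/3}$ and $\min_i\bar z_i\ge d^{-1/2}$.

To see this, round each $\bar z_i$ up or down to a multiple of $2/d$, keeping the sum equal to $1$. This changes $G(\bar z_i)$ by less than $1/20$, so the rounded masses give a valid starting point for Lemma 7. That point is the image of the uniform distribution under a map $\Pi:\Delta_d\to\Delta_{2J}$ that sums groups of coordinates. The map $\Pi$ is an $\ell_1$ contraction, so $F\circ\Pi\in\mathcal F$ whenever $F\in\mathcal F$. It also sends entropic MD on $F\circ\Pi$ to entropic MD on $F$. The lower bound therefore lifts to $\Delta_d$.

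**The case $B\ge C\sqrt\tau$.** Take $J=\lfloor(\tau B)^{1/3}/C_1\rfloor$, which is at least $\sqrt\tau$ for $C$ large. Then $JM\ge C_1$ and $\tau JM^2\le B/C_1$. Lemma 8 applies and gives $\min_i\bar z_i\ge d^{-1/4}/\tau\ge d^{-1/2}$.

**The case $B<C\sqrt\tau$.** Now the initial masses cannot be made small enough to space the sites apart. The objective itself will first push the sites down to different depths.

*Construction.* For a small constant $c_1$, set $B'=\min\{B/2,c_1^2\sqrt\tau\}$ and

$$K=\lfloor c_1(\tau B')^{1/3}\rfloor,\quad u_*=\frac\tau{100},\quad\rho=\frac{B'}{u_*},\quad\omega=\frac{2K}{u_*},\quad M=\frac{B'}{2^{13}K^2}.$$

Then $B'\ge cB$. For $c_1$ small and $\tau$ large,

$$2\log\tau\le B'\le K,\qquad M\ge64\omega,\qquad3\rho\le c_0KM^2.$$

The sites $0,\dots,K$ and $o$ have initial mass $e^{-B'}\ge d^{-1/2}$. One more site, $b$, holds the rest. Let $\chi(0)=0$ and $\chi'(x)=\min\{1,(4x-1)_+\}$. Define

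$$\Phi(z)=\rho z_b+\rho\,\chi\Big(z_b+\sum_{j=0}^Kk_jz_j\Big)-\omega\sum_{j=0}^Kz_j+\frac1{128}\sum_{j=0}^K(z_j-M)_+^2,$$

where $k_j=16\omega(1+j/K)/\rho\le64K/B'$. The $\chi$ term has $\ell_1$-smoothness $O(\rho K^2/B'^2)=O(1/K)$. Also $\|\nabla\Phi\|_\infty\le2\rho+33\omega+\frac1{64}$. So $\Phi$ has the required regularity.

Consider an admissible sequence. Put $u=\eta t$, and let $Y(t)\in[0,u]$ be $\eta$ times the sum of the values of $\chi'$ before step $t$. Let $W_j(t)=\frac\eta{64}\sum_{t'<t}(z_j(t')-M)_+$. By (7),

$$\log\frac{z_b}{z_o}=B'-\rho(u+Y)\pm1,\qquad\log\frac{z_j}{z_o}=r_j\pm\tfrac15,$$

where $r_j=\omega u-16\omega(1+j/K)Y-W_j$.

*Pushing down.* While $u\le u_*/4$, we have $Y=u$ by induction. Indeed, $Y=u$ gives $z_o\le e^{1-B'/2}\le3/\tau$ and $z_j\le6/\tau$. Hence $z_b\ge\frac12$ and $\chi'=1$. At all later steps, $Y\ge u_*/4$.

*Rising.* For $u\ge2u_*$ we have $z_b\le z_o/8$. We claim that also $r_j\le\log(6M)$ for all $j$. At the first such step, $u\le3u_*$, so $r_j\le-\omega u_*=-2K$ and the claim holds.

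Suppose it holds at some step. Then $z_j\le8Mz_o$. It follows that $z_o\ge\frac12$ and that the argument of $\chi$ is at most $\frac14$, so $\chi'=0$. If $r_j\ge\log(5M)$, then $z_j\ge2M$, and $r_j$ does not increase because $M\ge64\omega$. Otherwise $r_j$ increases by at most $\omega\le\log(6/5)$. This proves the claim. It also shows that $Y\le3u_*$ throughout.

*The staircase.* If site $j$ never reached mass $M$, then $r_j(T)\ge\omega(100-96)u_*>0$, contradicting the claim.

Now let $t\le t_j$. If $u\le u_*/4$, then $z_{j+1}\le6/\tau\le M/256$. Otherwise $r_j-r_{j+1}\ge16\omega Y/K\ge8$, so $z_{j+1}\le2Me^{-7}\le M/256$. This proves (a).

Property (b) holds because $z_o(T)\ge\frac12$. Finally, $\Phi(z(0))\le2\rho$ and $\Phi(z(T))\ge-8\omega(K+1)M\ge-\rho$. The decrease is at most $3\rho\le c_0KM^2$, which is (c). ∎
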